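# Stabilization by Continuous Measure Controls and the Osgood Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider control systems with a compact control set and locally Lipschitz dynamics of linear growth. A relaxed feedback is viewed as a measure control, and its trajectories are the limits of Lattice Approximate Solutions. For every concave modulus $\omega$, we determine which systems can be stabilized in this sense by a static relaxed feedback having modulus $\omega$ locally away from the origin.

If $\int_0^1 dr/\omega(r)<\infty$, these are exactly the globally asymptotically controllable systems. If the integral diverges, they are exactly the systems with a smooth control Lyapunov function, as in Artstein's theorem. In the first case, the small control property gives continuity at the origin as well, which covers Brockett's integrator. For globally Lipschitz data and a bounded discounted cost, the construction also yields one continuous measure control that is nearly optimal from all compactly supported initial measures.

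**MSC 2020:** 93D15, 34H15, 35R06, 49N35, 60F17.

## 1. Introduction

A system that can be steered to the origin from every state need not admit a continuous stabilizing feedback, as Brockett's integrator shows [8]. Relaxed feedbacks assign a probability measure on the control set to each state, and are usually taken to act through their averaged vector field. With this interpretation they do not remove the obstruction. Artstein [4] proved that stabilization by continuous relaxed feedback is equivalent to the existence of a smooth control Lyapunov function, which is more restrictive than asymptotic controllability.

Measure controls suggest a different interpretation. They were introduced in [13], within the theory of *measure differential equations* (MDEs) of [22]. Garavello, Gong and Piccoli [14] studied existence, stability and closure of their trajectories, constructed as limits of *Lattice Approximate Solutions* (LAS). A LAS divides the mass at a point among the prescribed velocities, so it contains information that averaging discards. This raises the question of whether continuous measure controls can solve control problems that averaged continuous feedbacks cannot. We show that they can, and we find the exact regularity at which the advantage disappears.

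Several ways around Brockett's obstruction are known. Every asymptotically controllable system is stabilized by a discontinuous feedback, either through sampling [9] or through patchy vector fields [1]. For control-affine systems, Rifford confined the discontinuities to a closed null set [24]. For driftless systems he obtained smooth feedbacks that work from almost every initial state [25], while Coron obtained smooth time-periodic feedbacks under the rank condition [12]. The paper [20] injects white noise of fixed intensity into the inputs, and gives a sufficient condition for stabilization that applies to Brockett's integrator. Nearly optimal patchy feedbacks were built in [2], and smooth approximations of optimal feedbacks were studied in [15].

Our main contribution is the following dichotomy (Theorem 5). Let the control set be compact and the dynamics locally Lipschitz with linear growth. Fix a concave modulus $\omega$, and ask for a static relaxed feedback, with modulus $\omega$ locally away from the origin, that stabilizes every limit of LAS from every compactly supported initial measure.

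- If $\int_0^1 dr/\omega(r)<\infty$, such a feedback exists if and only if the system is globally asymptotically controllable.
- If $\int_0^1 dr/\omega(r)=\infty$, it exists if and only if the system has a smooth control Lyapunov function.

Thus the discontinuous feedback of [9] can be replaced by a randomized one that is locally Hölder continuous of every exponent below one away from the origin. No affine structure, rank condition or exceptional set of initial states is involved. Log-Lipschitz continuity is in general impossible. The first assertion is the new one, while the second follows from classical results.

The conclusion concerns all subsequential limits of LAS, and we do not claim that the limit is unique. It cannot be extended to all weak solutions of the MDE (Remark 2).

The mechanism can be seen for $\dot x=u$ near $x=0$. Apply $u=\pm1$ with probabilities $\frac12(1\pm\operatorname{sgn}(x)\sqrt{|x|})$. The averaged field vanishes at $0$, but every limit of LAS leaves $0$ immediately. This is a discrete version of the selection of Peano solutions by vanishing noise, due to Bafico and Baldi [5]; see also [26].

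The difficulty is to place such repelling sets wherever a general system could be trapped, and to keep them effective where they intersect. We use approximation by minima of quadratic functions, as in [2], smoothed minima, as studied in [16], and the Gibbs policies of entropy-regularized control [27]. The key observation is that the traps of the resulting feedback are detected by an explicit symmetric matrix. Its spectral gaps define nested submanifolds, all of which can be made repelling by one small correction. The role of this matrix resembles that of linear instability in stochastic approximation [21].

Section 2 fixes the setting. Section 3 proves the selection principle, and Section 4 constructs the feedback. Stabilization is treated in Section 5 and near optimality in Section 6. The Appendix collects elementary tools.

## 2. Control Systems

We study the system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U, \tag{1}$$

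under the following standing assumptions.

**(H-1)** $(U,d)$ is a compact metric space.

**(H-2)** $f:\mathbb R^n\times U\to\mathbb R^n$ is locally Lipschitz, and $|f(x,u)|\le C_f(1+|x|)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *Osgood* if $\int_0^1dr/\omega(r)=\infty$, and *non-Osgood* otherwise. In the latter case we put

$$G(r)=\int_0^r\frac{ds}{\omega(s)}.$$

A map on an open set is *$\omega$-continuous* if, locally, a multiple of $\omega$ is a modulus of continuity for it. The space $\mathcal P(U)$ carries the Wasserstein distance $W_U$. We write $\nabla F$ for the Jacobian of a vector-valued map $F$.

### 2.1 Relaxed Feedbacks and Measure Controls

A *relaxed feedback* is a Borel map $\kappa:\mathbb R^n\to\mathcal P(U)$. It defines the measure control $\tilde u_\kappa[\mu]=\mu\otimes_x\kappa(x)$ and the MDE

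$$\dot\mu=V^\kappa[\mu],\qquad V^\kappa[\mu]=\big((x,u)\mapsto(x,f(x,u))\big)_\#\tilde u_\kappa[\mu]. \tag{2}$$

We write $f_\kappa(x)=\int_Uf(x,u)\,\kappa(x)(du)$, and similarly for other functions of $(x,u)$. The weak solutions of (2) are those of $\partial_t\mu+\operatorname{div}(f_\kappa\mu)=0$.

**Proposition 1.** *If $\kappa$ is continuous on $\mathbb R^n$, then $\tilde u_\kappa$ is $\mathcal W$-continuous in the sense of [14].*

*Proof.* Let $\mu_j\to\mu$ in the Wasserstein distance, with optimal plans $\pi_j$. Coupling $\kappa(x)$ and $\kappa(y)$ optimally gives

$$\mathcal W(\tilde u_\kappa[\mu_j],\tilde u_\kappa[\mu])\le\int W_U(\kappa(x),\kappa(y))\,d\pi_j(x,y).$$

The integrand is bounded, continuous and zero on the diagonal. Since $\pi_j$ converges weakly to $(\mathrm{id},\mathrm{id})_\#\mu$, the integral tends to zero. $\square$

### 2.2 Lattice Approximate Solutions and Random Sampling

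**Definition 1.** A *sampling process* for $\kappa$ on $[0,T]$, with step $h\in(0,1]$, is a sequence $(X_m)$ adapted to a filtration $(\mathcal F_m)$ such that, for $mh<T$,

$$X_{m+1}=X_m+h\big(f(X_m,u_m)+e_m\big),\qquad |e_m|\le\sqrt h.$$

Here $u_m$ is $\mathcal F_{m+1}$-measurable, and its conditional law given $\mathcal F_m$ is $\kappa(X_m)$. We interpolate linearly between the times $mh$.

A *limit law* is a weak limit, on $C([0,T];\mathbb R^n)$, of the laws of sampling processes with $h\to0$ and with $X_0$ in a fixed compact set.

By (H-2), the paths in such a sequence are uniformly bounded and uniformly Lipschitz. Hence a subsequence of the laws always converges.

Drawing $u_m$ from $\kappa(X_m)$ and holding it for time $h$ gives a sampling process when $h$ is small. So does the LAS of [22, Definition 3.1]. Indeed, let $\xi$ have law $\mu_0\in\mathcal P_c(\mathbb R^n)$, and set

$$h=\frac1N,\qquad X_0=\frac{\lfloor N^2\xi\rfloor}{N^2},\qquad X_{m+1}=X_m+\frac{\lfloor Nf(X_m,u_m)\rfloor}{N^2},$$

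with integer parts taken componentwise. Then $|e_m|\le\sqrt n/N$. For large $N$, the law of this process at time $t\le T$ is the LAS $\mu^N(t)$ of (2).

A *limit of LAS* is a uniform Wasserstein limit of a subsequence of $(\mu^N)$. It is therefore the curve of time marginals of a limit law.

**Proposition 2.** *Under a limit law, almost every path solves*

$$\dot x\in\operatorname{co}f(x,U). \tag{3}$$

*If $\kappa$ is continuous on an open set $\Omega$, then almost every path solves $\dot x=f_\kappa(x)$ on each time interval that it spends in $\Omega$.*

*Proof.* A path in the support of the limit law is a uniform limit of realizations of the sampling processes. The convergence theorem for convex differential inclusions [3, Chapter 1] gives (3).

By Doob's inequality, the martingale $h\sum_{j<m}(f(X_j,u_j)-f_\kappa(X_j))$ tends to zero uniformly, in probability. Fix $s<t$, a number $a>0$ and an open set $\Omega'\Subset\Omega$. The paths satisfying

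$$x([s,t])\subset\Omega',\qquad \Big|x(t)-x(s)-\int_s^tf_\kappa(x(r))\,dr\Big|>a$$

form an open set whose probability tends to zero. This set is thus null for the limit law. Countably many choices of $s,t,a,\Omega'$ give the second assertion. $\square$

### 2.3 Controllability and Lyapunov Functions

As usual, $\mathcal{KL}$ is the class of continuous functions $\beta(r,t)$ that increase in $r$, vanish at $r=0$, and decrease to zero as $t\to\infty$.

**Definition 2.** System (1) is *globally asymptotically controllable* (GAC) if there is $\beta\in\mathcal{KL}$ such that, from every $x_0$, some solution of (3) satisfies $|x(t)|\le\beta(|x_0|,t)$ for all $t\ge0$.

When the sets $f(x,U)$ are convex, the solutions of (3) are the trajectories of (1).

**Definition 3.** A relaxed feedback is *stabilizing* if there is $\beta\in\mathcal{KL}$ such that every limit of LAS of (2), on any interval $[0,T]$, satisfies

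$$\operatorname{spt}\mu(0)\subset\overline B(0,R)\quad\Longrightarrow\quad\operatorname{spt}\mu(t)\subset\overline B(0,\beta(R,t))\quad\text{for all }t\in[0,T].$$

A function $\Phi$ is *locally semiconcave* if, near every point, $\Phi(x)-M|x|^2$ is concave for some $M$.

**Definition 4.** A *control Lyapunov function* (CLF) is a continuous, proper, positive definite function $\Phi$ that is locally semiconcave on $\mathbb R^n\setminus\{0\}$ and satisfies

$$\min_{u\in U}\nabla\Phi(x)\cdot f(x,u)\le-\ell(x) \tag{4}$$

at all its differentiability points $x\ne0$, for some continuous $\ell:\mathbb R^n\setminus\{0\}\to(0,\infty)$. It is *smooth* if it is $C^\infty$ away from the origin.

It has the *small control property* if (4) holds with the minimum restricted to $d(u,u_0)\le\gamma(x)$. Here $f(0,u_0)=0$, and $\gamma$ is continuous and positive on $\mathbb R^n\setminus\{0\}$, with $\gamma(x)\to0$ as $x\to0$.

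We use two converse Lyapunov theorems. The first is Rifford's theorem [23], applied to the convexified system; see also [19, Lemma 2.7 and Remark 2.9]. The second is due to Kurzweil [17]; see also [10].

**Theorem 1.** *Every GAC system has a CLF.*

**Theorem 2.** *Let $b$ be a continuous vector field on $\mathbb R^n$. Suppose that the origin is Lyapunov stable and attracts all solutions of $\dot x=b(x)$. Then there is a smooth, proper, positive definite $\Phi$ with $\nabla\Phi\cdot b<0$ away from the origin.*

## 3. Selection of Trajectories

The next result gives conditions under which limit laws avoid a set, even if that set consists of equilibria of $f_\kappa$. The randomness may be degenerate in all directions but one.

**Theorem 3.** *Let $\omega$ be a non-Osgood modulus, and let the relaxed feedback $\kappa$ be continuous on an open set $\mathcal O$. Let $F\in C^2(\mathcal O;\mathbb R^n)$ and $Z=\{x\in\mathcal O:F(x)=0\}$. Assume that*

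$$F\cdot(\nabla F\,f_\kappa)\ge|F|\,\omega(|F|)\quad\text{on }\mathcal O, \tag{5}$$

$$\int_U|\nabla F(x)f(x,u)|^2\,\kappa(x)(du)>0\quad\text{for }x\in Z. \tag{6}$$

*Then, under every limit law, almost every path avoids $Z$ at all positive times.*

*Proof.* Cover $Z$ by countably many open balls $\mathcal N\Subset\mathcal O$, on each of which the integral in (6) has a positive lower bound. Fix one such ball, with lower bound $2c$. In this proof, $C$ denotes constants depending only on $f$, $F$ and $\mathcal N$.

**Step 1: a drift estimate.** For a constant $K$ fixed below, define $r=r(h)$ by $r\omega(r)=Kh$. By (A1), as $h\to0$,

$$r\to0,\qquad \frac hr=\frac{\omega(r)}K\to0,\qquad \frac{h}{\omega(r)^2}=\frac r{K\omega(r)}\to0. \tag{7}$$

Suppose that $X_m\in\mathcal N$. Write $F_m=F(X_m)$ and

$$R_m=|F_m|^2+r^2,\qquad \Delta=R_{m+1}-R_m,\qquad y=\frac{|F_m|^2}{R_m},\qquad P=\sqrt{R_m}\,\omega(\sqrt{R_m}).$$

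Taylor's formula gives $F_{m+1}=F_m+h\nabla F(X_m)f(X_m,u_m)+O(h^{3/2})$. For small $h$, it follows that

$$\mathbb E[\Delta\mid\mathcal F_m]\ge2h|F_m|\omega(|F_m|)+\tfrac32ch^2-C|F_m|h^{3/2},\qquad \Delta^2\le C(h^2|F_m|^2+h^4).$$

Since $\omega(s)/s$ is nonincreasing, $|F_m|\omega(|F_m|)\ge yP$. By (7),

$$|F_m|h^{3/2}\le hP\,\frac{\sqrt h}{\omega(r)}=o(1)\,hP.$$

Choose $K\ge C$. Since $P\ge Kh$, for small $h$ we also have

$$\frac{\Delta^2}{R_m}\le Ch^2y+\frac{Ch^4}{r^2}\le hyP+\tfrac12ch^2.$$

Combining these inequalities,

$$\mathbb E\Big[\Delta-\frac{\Delta^2}{R_m}\,\Big|\,\mathcal F_m\Big]\ge hP\Big(y+\frac{ch}P-o(1)\Big).$$

If $y\le1/2$, then $R_m\le2r^2$ and hence $P\le2Kh$. So in all cases $y+ch/P\ge\min\{1/2,c/(2K)\}=:4c_1$.

The function $s\mapsto G(e^{s/2})$ is convex, and its derivative at $\log R_m$ is $R_m/(2P)$. Moreover $|\Delta|/R_m\le Ch/r\le1/2$ for small $h$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

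$$\mathbb E\big[G(\sqrt{R_{m+1}})-G(\sqrt{R_m})\mid\mathcal F_m\big]\ge\frac1{2P}\,\mathbb E\Big[\Delta-\frac{\Delta^2}{R_m}\,\Big|\,\mathcal F_m\Big]\ge c_1h. \tag{8}$$

**Step 2: paths do not remain in $Z$.** Fix $0\le t_1<t_2\le T$ and $a>0$. Put $\mathcal N_a=\mathcal N\cap\{|F|<a\}$ and $m_1=\lceil t_1/h\rceil$. Let $\nu$ be the first $m\ge m_1$ such that $X_m\notin\mathcal N_a$ or $m=\lfloor t_2/h\rfloor$.

Summing (8) over $m_1\le m<\nu$ gives $c_1h\,\mathbb E[\nu-m_1]\le G(2a)$ for small $h$. The paths that stay in $\mathcal N_a$ during $[t_1,t_2]$ form an open set. Its probability under a limit law is therefore at most

$$\frac{G(2a)}{c_1(t_2-t_1)}.$$

Let $a\to0$. Almost surely, there is no ball $\mathcal N$ of the cover and no interval with rational endpoints on which the path stays in $\mathcal N\cap Z$.

**Step 3: conclusion.** By Proposition 2 and (5), almost surely $|F(x(t))|$ is nondecreasing on every interval spent in $\mathcal O$. If $x(t)\in Z$ for some $t>0$, the path thus stays in some $\mathcal N\cap Z$ on an interval ending at $t$. Step 2 excludes this. $\square$

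## 4. Synthesis Theorem for Measure Controls

We now turn a nonsmooth Hamilton–Jacobi inequality into a continuous relaxed feedback. Both applications rest on this result.

**Theorem 4.** *Assume (H-1) and (H-2), and let $\omega$ be a non-Osgood modulus. Let $\Omega\subset\mathbb R^n$ be open, let $u_0\in U$, and let $\ell:\Omega\times U\to\mathbb R$ and $\gamma,\varepsilon:\Omega\to(0,\infty)$ be continuous. Suppose that $\Phi$ is locally semiconcave on $\Omega$ and that, at its differentiability points,*

$$\min_{d(u,u_0)\le\gamma(x)}\{\nabla\Phi(x)\cdot f(x,u)+\ell(x,u)\}\le0. \tag{9}$$

*Then there exist $\kappa:\Omega\to\mathcal P(U)$ and a continuous $\widetilde\Phi:\Omega\to\mathbb R$ with the following properties.*

1. *$\kappa=\sum_iq_i\delta_{u_i}$, where $(q_i)$ is a locally finite, $\omega$-continuous partition of unity, and $d(u_i,u_0)\le2\gamma(x)$ whenever $q_i(x)>0$.*
2. *$|\widetilde\Phi-\Phi|\le\varepsilon$.*
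3. *For any Borel extension of $\kappa$ to $\mathbb R^n$ and any limit law, almost every path satisfies*

$$\widetilde\Phi(x(t))-\widetilde\Phi(x(s))+\int_s^t\ell_\kappa(x(r))\,dr\le\int_s^t\varepsilon(x(r))\,dr \tag{10}$$

*whenever $s<t$ and $x([s,t])\subset\Omega$.*

*Proof.* It suffices to prove the result with $7\varepsilon$ in place of $\varepsilon$.

**Step 1: a minimum of quadratic functions.** Fix $y\in\Omega$. Passing to the limit in (9) along differentiability points, we find a limit of gradients $\zeta_y$ and a control $u_y$ with

$$d(u_y,u_0)\le\gamma(y),\qquad \zeta_y\cdot f(y,u_y)+\ell(y,u_y)\le0.$$

By semiconcavity, $\Phi(x)\le\Phi(y)+\zeta_y\cdot(x-y)+M_y|x-y|^2$ near $y$. Set

$$\phi_y(x)=\Phi(y)+\zeta_y\cdot(x-y)+(M_y+1)|x-y|^2-r_y^2.$$

Take $0<r_y<\frac18\min\{1,\operatorname{dist}(y,\partial\Omega)\}$ so small that, on $\overline B(y,3r_y)$,

$$\phi_y\ge\Phi+|x-y|^2-r_y^2,\qquad r_y^2\le\varepsilon,\qquad d(u_y,u_0)\le2\gamma,$$

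$$\nabla\phi_y\cdot f(\cdot,u_y)+\ell(\cdot,u_y)\le\varepsilon. \tag{11}$$

The set $B(y,r_y)\cap\{\phi_y<\Phi\}$ is a neighborhood of $y$. Cover each compact shell of an exhaustion of $\Omega$ by finitely many of these sets, with centers in that shell. This gives a family $(y_i,r_i,\phi_i,u_i)_{i\ge1}$ for which the balls $B(y_i,3r_i)$ are locally finite in $\Omega$.

Choose smooth cutoffs $\psi_i,\alpha_i$ with values in $[0,1]$ such that

- $\psi_i=1$ on $B(y_i,r_i)$ and $\operatorname{spt}\psi_i\subset B(y_i,2r_i)$;
- $\alpha_i=1$ on $B(y_i,2r_i)$ and $\operatorname{spt}\alpha_i\subset B(y_i,3r_i)$.

The function $\Psi_0(x)=\min\{\phi_i(x):x\in\operatorname{spt}\psi_i\}$ satisfies $\Phi-\varepsilon\le\Psi_0<\Phi$. Consequently every minimizing index has $|x-y_i|<r_i$, and thus $\psi_i(x)=1$. Finally, fix a smooth function $\tau>0$ with $\tau\log\sum_i\alpha_i\le\varepsilon$.

*Convention on constants.* All estimates below are pointwise. The letter $C$ denotes a continuous function $\Omega\to[1,\infty)$ that depends only on the data and on Step 1. It may change from line to line, and $O(z)$ means a quantity bounded by $Cz$. At each point only finitely many indices are involved, and their number is at most $C$.

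We shall choose smooth positive functions

$$\rho,\qquad A,\qquad \eta,\qquad \sigma,$$

in this order, with $\sigma,\eta\le\rho\le1$. The functions $C$ never depend on them. Every condition on $\sigma$ holds once $\sigma+|\nabla\sigma|$ is below a positive continuous function, which is possible by (A2).

**Step 2: a smooth reference feedback.** Choose smooth $g_i:\Omega\to\mathbb R^n$ and $c_i:\Omega\to\mathbb R$ such that

$$|g_i-f(\cdot,u_i)|+|c_i-\ell(\cdot,u_i)|\le\eta.$$

Define a smoothed minimum and its weights by

$$\Psi=-\sigma\log\sum_i\psi_ie^{-\phi_i/\sigma},\qquad w_i=\psi_ie^{(\Psi-\phi_i)/\sigma}.$$

Then $\sum_iw_i=1$ and $\Psi_0-C\sigma\le\Psi\le\Psi_0$. The mean and covariance of the gradients under these weights are

$$\zeta=\sum_iw_i\nabla\phi_i,\qquad \Sigma=\sum_iw_i\,\xi_i\xi_i^{\mathsf T},\qquad\text{where }\xi_i=\nabla\phi_i-\zeta.$$

Next introduce the smoothed Hamiltonian

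$$H(x,z)=-\tau\log\sum_i\alpha_ie^{-(z\cdot g_i+c_i)/\tau},$$

and put

$$E=H(x,\zeta),\qquad p_i=\alpha_ie^{(E-\zeta\cdot g_i-c_i)/\tau},$$

$$g=\sum_ip_ig_i,\qquad \Gamma=\frac1\tau\sum_ip_i(g_i-g)(g_i-g)^{\mathsf T}.$$

The $p_i$ sum to one and are the weights of the reference feedback. Direct differentiation gives $\partial_zH(x,\zeta)=g$ and $\partial_z^2H(x,\zeta)=-\Gamma$. By Jensen's inequality,

$$\sum_ip_i(\zeta\cdot g_i+c_i)=E+\tau\sum_{p_i>0}p_i\log\frac{\alpha_i}{p_i}\le E+\varepsilon. \tag{12}$$

So the reference feedback is adequate where $E\le3\varepsilon$. To handle the remaining points, define

$$D=g\cdot\Sigma g,\qquad F=\Gamma\Sigma g,\qquad Q=\Gamma\Sigma\Gamma\Sigma\Gamma.$$

The matrix $Q=(\Sigma\Gamma)^{\mathsf T}\Gamma(\Sigma\Gamma)$ is symmetric and positive semidefinite. All of $\zeta,\Sigma,E,g,\Gamma,D,F,Q$ are smooth and bounded by $C$. Since $D=\sum_iw_i(\xi_i\cdot g)^2$, we have

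$$\sum_iw_i|\xi_i\cdot g|\le\sqrt D,\qquad |\Sigma g|+|F|\le C\sqrt D. \tag{13}$$

**Step 3: derivative estimates.** We claim that, if $\sigma+|\nabla\sigma|$ is small enough, then

$$|\nabla\Psi-\zeta|\le\eta,\qquad|\sigma\nabla E+\Sigma g|\le\eta,\qquad\sigma\big(|\nabla D|+|\nabla Q|\big)\le C, \tag{14}$$

$$\sigma\nabla F=\Gamma\Sigma\Gamma\Sigma+O(\sqrt D+\eta). \tag{15}$$

In this step, $\approx$ denotes equality up to an error $C'(\sigma+|\nabla\sigma|)$. The continuous function $C'$ may depend on the $g_i$ and $c_i$, but not on $\sigma$.

On $\operatorname{spt}\psi_i$, the quantity $t_i=(\phi_i-\Psi)/\sigma$ is nonnegative, and

$$\sigma\nabla w_i=-w_i(\nabla\phi_i-\nabla\Psi)+\sigma e^{-t_i}\nabla\psi_i+w_it_i\nabla\sigma.$$

Both $e^{-t_i}$ and $w_it_i$ are at most one. Summing over $i$ gives $\nabla\Psi\approx\zeta$, and therefore $\sigma\nabla w_i\approx-w_i\xi_i$.

Each of $\zeta,\Sigma,E,g,\Gamma,D,F,Q$ is a smooth function of $(x,w)$ that does not otherwise involve $\sigma$. Its derivatives in $w$ are bounded by $C$, and its explicit derivatives in $x$ by $C'$. Hence $\sigma$ times its full derivative is bounded by $C+C'(\sigma+|\nabla\sigma|)$. The chain rule also gives

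$$\sigma\nabla\zeta\approx-\Sigma,\qquad\sigma\nabla E\approx-\Sigma g,\qquad\sigma\nabla g\approx\Gamma\Sigma.$$

Let $e$ be a unit vector. The vector $\sigma\partial_e\xi_i\approx\Sigma e$ does not depend on $i$ to this accuracy, and $\sum_iw_i\xi_i=0$. Thus

$$\sigma\partial_e\Sigma\approx-\sum_iw_i(\xi_i\cdot e)\,\xi_i\xi_i^{\mathsf T}.$$

Choose $\sigma$ so that all these errors are at most $\eta$. This proves (14). In the identity

$$\sigma\partial_eF=(\sigma\partial_e\Gamma)\Sigma g+\Gamma(\sigma\partial_e\Sigma)g+\Gamma\Sigma\,(\sigma\partial_eg),$$

the first two terms are $O(\sqrt D+\eta)$ by (13). This proves (15).

**Step 4: large values of $E$ force a spectral gap.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$. Put $\lambda_{n+1}=0$ and $\Delta_k=\lambda_k-\lambda_{k+1}$.

If $w_i(x)>0$, then $\alpha_i(x)=1$. By (11), for $\eta$ small,

$$H(x,\nabla\phi_i)\le\nabla\phi_i\cdot g_i+c_i\le\varepsilon+C\eta\le2\varepsilon.$$

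For $z$ on the segment from $\zeta$ to $\nabla\phi_i$, the Gibbs weights associated with $z$ are at most $C$ times the weights $p_j$. A variance is the least mean square distance from a constant, so $-\partial_z^2H(x,z)\le C\Gamma$ on this segment. Taylor's formula yields

$$H(x,\nabla\phi_i)\ge E+g\cdot\xi_i-C\,\xi_i\cdot\Gamma\xi_i.$$

Averaging with the weights $w_i$ gives $E\le2\varepsilon+C\operatorname{tr}(\Gamma\Sigma)$. Since $(\Gamma\Sigma)^3=Q\Sigma$, every eigenvalue of $\Gamma\Sigma$ has modulus at most $C\lambda_1^{1/3}$. Hence

$$E\le2\varepsilon+C\lambda_1^{1/3}.$$

Fix a smooth $\theta>0$ with $C(3n\theta)^{1/3}\le\varepsilon$ for this $C$. Since $\lambda_1=\sum_k\Delta_k$,

$$E>3\varepsilon\quad\Longrightarrow\quad\Delta_k>3\theta\ \text{ for some }k. \tag{16}$$

Also fix a smooth $B$ larger than the bound $C$ on $|E|$. The functions $\theta$ and $B$ are independent of $\rho,A,\eta,\sigma$, so later functions $C$ may depend on them.

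**Step 5: the repelling correction.** For $v\in\mathbb R^n$, put

$$q_i(v)=p_i\Big(1+\frac{v\cdot(g_i-g)}\tau\Big),\qquad b(v)=\sum_iq_i(v)f(x,u_i).$$

Then $\sum_iq_i(v)=1$. The map $b$ is affine in $v$, with coefficients locally Lipschitz in $x$, and

$$b(0)=g+O(\eta),\qquad\partial_vb=\Gamma+O(\eta). \tag{17}$$

From (13) and (15),

$$\sigma\nabla F\,b(0)=O(\sqrt D+\eta),\qquad\sigma\nabla F\,\partial_vb=Q+O(\sqrt D+\eta). \tag{18}$$

Where $\Delta_k>0$, let $\Pi_k$ be the spectral projector of $Q$ for its $k$ largest eigenvalues. It is smooth by (A3). Define

$$F_k=\Pi_kF,\qquad\Omega_k=\{x\in\Omega:\Delta_k>\theta,\ D<\rho^2\}.$$

We claim that, if $\rho$ is small, there is an $\omega$-continuous $v:\Omega\to\mathbb R^n$ such that

$$|v|\le C\omega(\rho),\qquad F\cdot v\ge-\tfrac12(D+\eta^2)\quad\text{on }\Omega, \tag{19}$$

$$\sigma F_k\cdot\big(\nabla F_k\,b(v)\big)\ge|F_k|\,\omega(|F_k|)\quad\text{on }\Omega_k,\quad k=1,\dots,n. \tag{20}$$

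At each point these conditions are convex in the value of $v$, and they involve no derivative of $v$. By a smooth partition of unity, it suffices to satisfy them near an arbitrary point $x_0$.

Let $J=\{k:\Delta_k(x_0)\ge\theta(x_0)\}$. If $J$ is empty or $D(x_0)>\rho(x_0)^2$, a neighborhood of $x_0$ meets no $\Omega_k$, and $v=0$ works there. Otherwise, let $m=\max J$. We work in a neighborhood on which $D\le2\rho^2$ and which meets $\Omega_k$ only for $k\in J$. We shrink it as needed.

Take orthonormal eigenvectors of $Q(x_0)$ for $\lambda_1(x_0),\dots,\lambda_m(x_0)$, and set $\Pi_0=0$. For consecutive elements $k'<k$ of $J\cup\{0\}$, apply $\Pi_k(x)-\Pi_{k'}(x)$ to the eigenvectors with indices $k'+1,\dots,k$, and orthonormalize the results. We obtain a smooth orthonormal family $e_1,\dots,e_m$ whose first $k$ vectors span the range of $\Pi_k$ for every $k\in J$. By (14) and (A3), $\sigma|\nabla e_l|\le C$.

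Define $s=(s_1,\dots,s_m)$ by $s_l=e_l\cdot F$. Then

$$|s|\le C\rho,\qquad F_k=\sum_{l\le k}s_le_l\quad\text{for }k\in J.$$

We look for $v=\sum_la_le_l$ with $a\in\mathbb R^m$. By (13) and (18),

$$\sigma\nabla s\;b(v)=z+Ma,\qquad z=O(\sqrt D+\eta),\qquad M_{ll'}=e_l\cdot Qe_{l'}+O(\rho), \tag{21}$$

where $z$ and $M$ are locally Lipschitz in $x$.

The matrix $\Lambda=\operatorname{diag}(\lambda_1(x_0),\dots,\lambda_m(x_0))$ has diagonal entries between $C^{-1}$ and $C$, because $\lambda_m(x_0)\ge\theta(x_0)$. Near $x_0$ we have $M=\Lambda+O(\rho)$. So for small $\rho$, the matrix $M$ is invertible and $M^{-1}=\Lambda^{-1}+O(\rho)$. Set

$$a=M^{-1}\big(S(s)-z\big),\qquad S(s)_l=\operatorname{sgn}(s_l)\,\omega(|s_l|).$$

By (A1), $v$ is $\omega$-continuous and $|v|\le C\omega(\rho)$. Equation (21) becomes the exact identity $\sigma\nabla s\,b(v)=S(s)$. Since $\omega(r)/r$ is nonincreasing, for $k\in J$ we get

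$$\sigma F_k\cdot\big(\nabla F_k\,b(v)\big)=\sum_{l\le k}|s_l|\omega(|s_l|)\ge|F_k|\omega(|F_k|).$$

This is (20). Finally, using $|s|\le C\rho$ and taking $\rho$ small,

$$\begin{aligned}
F\cdot v=s\cdot a&\ge(C^{-1}-C\rho)\,|s|\omega(|s|)-C|s|(\sqrt D+\eta)\\
&\ge\frac{\omega(\rho)}{C\rho}|s|^2-C|s|(\sqrt D+\eta)\\
&\ge-\frac{C\rho}{\omega(\rho)}(D+\eta^2).
\end{aligned}$$

Since $\rho/\omega(\rho)\to0$ as $\rho\to0$, this proves the claim. The restrictions on $\rho$ involve only $\omega$ and functions of type $C$.

**Step 6: the feedback and its limit laws.** With $v$ from Step 5, define

$$\kappa(x)=\sum_iq_i(v(x))\,\delta_{u_i}.$$

By (19), we may take $\rho$ so small that $q_i(v)\ge p_i/2$. Then assertion 1 holds.

Let $Z_k=\Omega_k\cap\{F_k=0\}$ and $Z=\bigcup_kZ_k$. We apply Theorem 3 to $F_k$ on $\Omega_k$. Condition (5) follows from (20) and $\sigma\le1$.

Suppose that (6) fails at some $x_0\in Z_k$. Then $\nabla F_k\,f(x_0,u_i)=0$ whenever $p_i(x_0)>0$, so $\nabla F_k\,b(v')=0$ at $x_0$ for every $v'\in\mathbb R^n$. In the frame of Step 5, we have $\nabla F_k=\sum_{l\le k}e_l(\nabla s_l)^{\mathsf T}$ at $x_0$. The first row of $M(x_0)$ would then vanish, although $M(x_0)$ is invertible. Thus (6) holds.

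Consequently, under every limit law, almost every path solves $\dot x=f_\kappa(x)$ while in $\Omega$ and avoids $Z$ at positive times.

**Step 7: the Lyapunov estimate.** Let $\vartheta(t)=\min\{1,(t-2)_+\}$ and

$$\chi_k=\vartheta\Big(\frac{\Delta_k}\theta\Big)\,\vartheta\Big(4-\frac{4D}{\rho^2}\Big).$$

This function is locally Lipschitz, and its support relative to $\Omega$ lies in $\Omega_k$. It equals one where $\Delta_k\ge3\theta$ and $D\le\rho^2/4$. Hence (16) and $|E|\le B$ imply

$$E\le3\varepsilon+B\sum_k\chi_k+4B\rho^{-2}D. \tag{22}$$

Define

$$\Theta=\sum_k\chi_k\,G(|F_k|),\qquad\widetilde\Phi=\Psi+\sigma AE-\sigma B\Theta,$$

where the $k$-th term of $\Theta$ is zero outside $\Omega_k$. Both functions are continuous on $\Omega$ and Lipschitz near each point of $\Omega\setminus Z$. On $\Omega_k$, we have $G(|F_k|)\le CG(\rho)\le C$ by (13) and (A1).

Consider a solution of $\dot x=f_\kappa(x)=b(v)$ in $\Omega\setminus Z$. Dots denote derivatives along it, which exist at almost every time. From (12), (14) and (19),

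$$\dot\Psi+\ell_\kappa\le E+\varepsilon+C\big(\omega(\rho)+\eta\big). \tag{23}$$

From (14), (17) and (19),

$$\sigma\dot E=-D-F\cdot v+O(\eta)\le-\tfrac12D+C\eta. \tag{24}$$

Require $\sigma|\nabla\rho|\le\rho$. By (14) and (A3), the time derivatives of the two factors of $\chi_k$ are bounded by $C/\sigma$ and $C/(\sigma\rho^2)$, respectively. The second factor is constant where $D<\rho^2/4$. Therefore

$$\sigma|\dot\chi_k|\le C+C\rho^{-4}D.$$

On $\Omega_k\setminus Z_k$, inequality (20) says that $\sigma\frac d{dt}G(|F_k|)\ge1$. It follows that

$$\sigma\dot\Theta\ge\sum_k\chi_k-CG(\rho)-C\rho^{-4}D. \tag{25}$$

When we combine (22)–(25), the terms $B\sum_k\chi_k$ cancel, and we obtain

$$\begin{aligned}
\frac d{dt}\widetilde\Phi+\ell_\kappa\le{}&4\varepsilon+C\big(\omega(\rho)+G(\rho)\big)+\Big(C\rho^{-4}-\frac A2\Big)D\\
&+C(1+A)\eta+C\big(|\nabla(\sigma A)|+|\nabla(\sigma B)|\big).
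\end{aligned}$$

We now fix the parameters, keeping all earlier restrictions.

1. Choose $\rho$ with $C(\omega(\rho)+G(\rho))\le\varepsilon$.
2. Choose $A\ge2C\rho^{-4}$.
3. Choose $\eta$ with $C(1+A)\eta\le\varepsilon$, and then the $g_i$ and $c_i$.
4. Choose $\sigma$ so that the last term is at most $\varepsilon$ and $|\widetilde\Phi-\Psi_0|\le C\sigma(1+A)\le\varepsilon$.

Then $|\widetilde\Phi-\Phi|\le2\varepsilon$, and $\frac d{dt}\widetilde\Phi+\ell_\kappa\le7\varepsilon$ along every solution in $\Omega\setminus Z$. By Step 6, integration gives (10), with $7\varepsilon$, for $s>0$. The case $s=0$ follows by continuity. $\square$

## 5. Equivalence of Controllability and Stabilizability

We can now characterize stabilizability for every modulus of continuity.

**Theorem 5.** *Assume (H-1) and (H-2), and let $\omega$ be a modulus. Consider the property*

$(\mathrm S_\omega)$ *there is a stabilizing relaxed feedback that is $\omega$-continuous on $\mathbb R^n\setminus\{0\}$.*

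1. *If $\omega$ is non-Osgood, then $(\mathrm S_\omega)$ holds if and only if the system is GAC.*
2. *If $\omega$ is Osgood, then $(\mathrm S_\omega)$ holds if and only if the system has a smooth CLF.*

*For a GAC system and a non-Osgood modulus, $\kappa$ and $\beta\in\mathcal{KL}$ can be chosen so that every limit of LAS is a weak solution of (2) and, under every limit law,*

$$|x(t)|\le\beta(|x(0)|,t)\quad\text{for all }t\in[0,T],\text{ almost surely}. \tag{26}$$

*If some CLF has the small control property, this $\kappa$ can also be taken continuous on $\mathbb R^n$, so that $\tilde u_\kappa$ is a $\mathcal W$-continuous measure control.*

*Proof.* **Step 1: controllability implies stabilizability.** Let the system be GAC and let $\omega$ be non-Osgood. Take a CLF $\Phi$, with decay function $\ell$, from Theorem 1. Apply Theorem 4 with

$$\Omega=\mathbb R^n\setminus\{0\},\qquad\varepsilon=\tfrac12\min\{\Phi,\ell\},\qquad\gamma=1+\operatorname{diam}U.$$

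Definition 2 with $x_0=0$ gives $0\in\operatorname{co}f(0,U)$. We can therefore choose $\kappa(0)$ with $f_\kappa(0)=0$.

Set $\widetilde\Phi(0)=0$. Since $\Phi/2\le\widetilde\Phi\le3\Phi/2$, the function $\widetilde\Phi$ is continuous, proper and positive definite. Under any limit law, almost every path satisfies

$$\widetilde\Phi(x(t))+\frac12\int_s^t\ell(x(r))\,dr\le\widetilde\Phi(x(s)) \tag{27}$$

on intervals spent away from the origin. In particular, such a path cannot leave the origin.

Let $0<a<a'$. A path starting in $\{\widetilde\Phi\le a'\}$ remains there, and it lies in $\{\widetilde\Phi\le a\}$ at all times after

$$\frac{2a'}{\min\{\ell(x):a\le\widetilde\Phi(x)\le a'\}}.$$

These bounds are independent of $T$ and of the limit law. They express uniform stability and uniform attractivity, and so give (26) for some $\beta\in\mathcal{KL}$; see [18, Proposition 2.5]. Taking time marginals shows that $\kappa$ is stabilizing.

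Almost every path solves $\dot x=f_\kappa(x)$ until it reaches the origin, and is constant afterwards. Since $f_\kappa(0)=0$, the time marginals solve (2) weakly.

Under the small control property, use the corresponding $\Phi,u_0,\gamma$ and put $\kappa(0)=\delta_{u_0}$. Then $W_U(\kappa(x),\kappa(0))\le2\gamma(x)\to0$ as $x\to0$, and Proposition 1 applies.

**Step 2: stabilizability implies controllability.** Let $\kappa$ be any stabilizing relaxed feedback. Fix $x_0$ and $T$, and take a limit law of the LAS processes starting from $\delta_{x_0}$. By Definition 3, almost every path starts at $x_0$ and satisfies $|x(t)|\le\beta(|x_0|,t)$ at rational times, hence at all times in $[0,T]$.

By Proposition 2, almost every path also solves (3). The solutions of (3) from $x_0$ form a compact set for locally uniform convergence. Letting $T\to\infty$ proves GAC and completes assertion 1.

**Step 3: the Osgood case.** Suppose that $(\mathrm S_\omega)$ holds for an Osgood modulus. By (H-2) and Kantorovich–Rubinstein duality, $f_\kappa$ is $\omega$-continuous away from the origin. Osgood's criterion gives uniqueness for $\dot x=f_\kappa(x)$ there. By Step 2 and Proposition 2, every solution starting away from the origin obeys the $\mathcal{KL}$ bound until it reaches the origin.

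The field $b(x)=\min\{1,|x|\}f_\kappa(x)$ is continuous on $\mathbb R^n$, and $|b(x)|$ is bounded by a multiple of $|x|$ near $0$. Its only solution through the origin is therefore the constant one. Its other solutions are time reparametrizations of solutions of $\dot x=f_\kappa(x)$, and the factor $\min\{1,|x|\}$ is bounded below away from $0$. Thus the origin is stable and attracts all solutions of $\dot x=b(x)$. Theorem 2 provides a smooth CLF, with $\ell=-\nabla\Phi\cdot f_\kappa$.

Conversely, let $\Phi$ be a smooth CLF. As in [4], a smooth partition of unity gives $\kappa=\sum_iq_i\delta_{u_i}$ on $\mathbb R^n\setminus\{0\}$ with $\nabla\Phi\cdot f_\kappa\le-\ell/2$. This feedback is locally Lipschitz, hence $\omega$-continuous. For any choice of $\kappa(0)$, Proposition 2 gives (27) with $\Phi$ in place of $\widetilde\Phi$. The argument of Step 1 shows that $\kappa$ is stabilizing. $\square$

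A modulus equal to $r\log^2(1/r)$ near zero is non-Osgood and implies Hölder continuity of every exponent below one. A modulus equal to $r\log(1/r)$ near zero is Osgood.

**Corollary 1.** *Let $f(x,u)=\sum_{j=1}^mu_jf_j(x)$ satisfy (H-2), with $U$ the closed unit ball of $\mathbb R^m$. If the system is GAC, it has a stabilizing relaxed feedback that is continuous on all of $\mathbb R^n$. In particular, this holds for Brockett's integrator*

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2-x_2u_1.$$

*For this system, $(\mathrm S_\omega)$ holds if and only if $\omega$ is non-Osgood.*

*Proof.* Multiply the controls and the function $\ell$ in (4) by $\gamma(x)=\min\{1,|x|\}$. This shows that every CLF has the small control property with $u_0=0$. Brockett's integrator is GAC and has no smooth CLF; see [19, Section 4]. Theorem 5 gives all the assertions. $\square$

**Remark 1.** Estimate (26) has a counterpart at finite sampling rates. For all $R,T,a>0$ there is $h_0>0$ such that every sampling process with $h\le h_0$ and $|X_0|\le R$ satisfies

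$$|X(t)|\le\beta(|X_0|,t)+a\quad\text{on }[0,T]$$

with probability at least $1-a$. Otherwise, some limit law would give mass at least $a$ to the closed set of paths that exceed the bound in (26) by at least $a$.

**Remark 2.** Limits of LAS cannot be replaced by arbitrary weak solutions in Definition 3. For every solution of $\dot x=f_\kappa(x)$, the curve $\delta_{x(t)}$ solves (2) weakly. Suppose that $\kappa$ is continuous away from the origin and that all these curves obey a common $\mathcal{KL}$ bound. Since Theorem 2 does not require uniqueness, the argument of Step 3 then produces a smooth CLF.

## 6. Nearly Optimal Measure Controls

The synthesis theorem also applies to value functions. Given $\lambda>0$ and a running cost $L$, let

$$\mathcal V(x_0)=\inf\int_0^\infty e^{-\lambda t}L(x(t),u(t))\,dt,$$

where the infimum is over measurable controls for (1) with $x(0)=x_0$. The quantity $\int\mathcal V\,d\mu_0$ is the optimal mean cost when each particle may follow its own open-loop control.

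**Theorem 6.** *Assume (H-1) and (H-2). Let $L$ be bounded and continuous, and let $f$ and $L$ be globally Lipschitz in $x$, uniformly in $u$. For every $\varepsilon>0$ and every non-Osgood modulus $\omega$, there is an $\omega$-continuous relaxed feedback $\kappa$ on $\mathbb R^n$ such that*

$$\int_0^\infty e^{-\lambda t}\int L\,d\tilde u_\kappa[\mu(t)]\,dt\le\int\mathcal V\,d\mu_0+\varepsilon$$

*for every $\mu_0\in\mathcal P_c(\mathbb R^n)$ and every curve $\mu$ that is a limit of LAS from $\mu_0$ on each bounded time interval.*

*Proof.* By [6, Chapter III], $\mathcal V$ is bounded and uniformly continuous, and

$$\min_u\{\zeta\cdot f(y,u)+L(y,u)\}\le\lambda\mathcal V(y)$$

for every $\zeta$ in the viscosity subdifferential of $\mathcal V$ at $y$.

For $r>0$, the inf-convolution $\Phi(x)=\min_y\{\mathcal V(y)+|x-y|^2/(2r)\}$ is semiconcave. At a differentiability point $x$ with minimizer $y$, the vector $\nabla\Phi(x)=(x-y)/r$ belongs to the subdifferential of $\mathcal V$ at $y$. Moreover,

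$$\frac{|x-y|^2}{2r}\le\mathcal V(x)-\mathcal V(y).$$

Boundedness and uniform continuity of $\mathcal V$ show that $|x-y|$ and $|x-y|^2/r$ tend to zero uniformly as $r\to0$. Given $a>0$, the Lipschitz assumptions thus allow us to choose $r$ with

$$|\Phi-\mathcal V|\le a,\qquad\min_u\{\nabla\Phi\cdot f+L\}\le\lambda\Phi+a.$$

Apply Theorem 4 on $\mathbb R^n$, with $\ell=L-\lambda\Phi-a$, tolerance $a$ and $\gamma=1+\operatorname{diam}U$. Under every limit law, the function

$$t\mapsto\widetilde\Phi(x(t))+\int_0^t\big(L_\kappa(x(s))-\lambda\widetilde\Phi(x(s))-(2+\lambda)a\big)\,ds$$

is almost surely nonincreasing. Integrate $e^{-\lambda t}$ against its differential and use $|\widetilde\Phi-\mathcal V|\le2a$. This gives

$$\int_0^Te^{-\lambda t}L_\kappa(x(t))\,dt+e^{-\lambda T}\mathcal V(x(T))\le\mathcal V(x(0))+\Big(5+\frac2\lambda\Big)a.$$

Take $a=\varepsilon/(5+2/\lambda)$, integrate with respect to a limit law whose marginals are $\mu(t)$, and let $T\to\infty$. $\square$

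## Appendix: Auxiliary Facts

**(A1) Moduli.** For a modulus $\omega$, concavity implies that $\omega(r)/r$ is nonincreasing. Hence $\omega$ is subadditive, $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and $r\le\omega(r)/\omega(1)$ for $r\le1$. Locally Lipschitz maps are therefore $\omega$-continuous, and so is $s\mapsto\operatorname{sgn}(s)\omega(|s|)$.

If $\omega$ is non-Osgood, then $\omega(r)/r\to\infty$ as $r\to0$, since a bound $\omega(r)\le cr$ would make the integral diverge. The function $G$ is concave and vanishes at zero, so $G(cr)\le c\,G(r)$ for $c\ge1$.

**(A2) Small functions with small gradient.** For every continuous $a:\Omega\to(0,\infty)$, there is a smooth $\sigma>0$ with $\sigma+|\nabla\sigma|\le a$. To see this, take a smooth, locally finite partition of unity $(\varphi_j)_{j\ge1}$ with compact supports. Set $\sigma=\sum_jt_j\varphi_j$, where the numbers $t_j>0$ satisfy $t_j(\varphi_j+|\nabla\varphi_j|)\le2^{-j}a$.

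**(A3) Spectral projectors.** The ordered eigenvalues of a symmetric matrix are 1-Lipschitz for the operator norm. If $Q(x)$ is smooth and symmetric, the projector $\Pi_k$ for its $k$ largest eigenvalues is smooth wherever $\lambda_k>\lambda_{k+1}$, and

$$|\nabla\Pi_k|\le\frac{c_n|\nabla Q|}{\lambda_k-\lambda_{k+1}}.$$

See [7, Chapters III and VII]. For $k=n$ the projector is the identity.

**(A4) Wasserstein notions.** All Wasserstein distances in this paper are of order one. Following [14], for measures $\nu_1,\nu_2$ on $\mathbb R^n\times U$, the quantity $\mathcal W(\nu_1,\nu_2)$ is the infimum of $\int d(u_1,u_2)$ over couplings whose projection on the two state variables is an optimal plan. A measure control $\tilde u$ is $\mathcal W$-continuous if $\mathcal W(\tilde u[\mu_j],\tilde u[\mu])\to0$ whenever $\mu_j\to\mu$ in $\mathcal P_c(\mathbb R^n)$. The facts on semiconcave functions used above can be found in [11].
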